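# Law-Invariant Risk Measures and Entropy Uncertainty Sets for Independent Bounded Factors

Claude

*Autonomous unpublished manuscript*

Working Paper. January 2027.

**Abstract**

Robust optimization turns an uncertainty set into a risk measure, but that measure need not be determined by the distribution of the payoff. We study which sets correspond to measures that are, for payoffs affine in independent bounded factors. Let $\Delta$ be the largest range of a single factor's contribution to the payoff. We prove that, for every tail probability $\epsilon\le 1/2$, Value-at-Risk is within $2\Delta$ of the worst-case loss over an explicit convex entropy set. The constant does not depend on the number of factors, their distributions, or $\epsilon$. Every law-invariant coherent risk measure is within $9\Delta/4$ of the worst-case loss over a convex hull of averages of entropy sets, and every such hull is itself law invariant. For identically distributed factors, we classify exactly the separable families of sets that are law invariant, or that respect first-order stochastic dominance, in every dimension and at every size. The ellipsoid-box and budget families have neither property.

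## 1 Introduction

Artzner et al. [3] gave the axioms of a coherent risk measure. The measures used in practice, coherent or not, have a further property: they depend only on the distribution of the payoff. Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) are *law invariant* in this sense. They are difficult to compute when the payoff depends on many factors, and sampling becomes expensive at high reliability.

Robust optimization replaces the distribution by an uncertainty set (Ben-Tal et al. [6], Bertsimas and Sim [8]; see Kuhn et al. [15] for a survey of related models). Natarajan, Pachamanova and Sim [20] read the worst-case loss over such a set as a risk measure. They showed that intersecting the set with the convex hull of the support makes the measure coherent and preserves its probability guarantee. Their correspondence raises two questions. Which sets give law-invariant measures? And how closely can a tractable set reproduce VaR?

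We answer both for the factor model in the numerical study of [20]: payoffs are affine in independent bounded factors. Errors are measured by the *largest exposure* $\Delta$, the most that one factor can move the payoff. The results are as follows.

(a) For $\epsilon\le1/2$, the $(1-\epsilon)$-VaR is within $2\Delta$ of the worst-case loss over an entropy set whose radius is the standard normal quantile. This gives a coherent safe uncertainty set that is the smallest possible up to a weighted $\ell_1$ distance of 4. A corresponding formula holds for worst-case VaR when only the means, variances and bounds of the independent factors are known.

(b) Up to a weighted $\ell_1$ distance of $9/4$, the sets of law-invariant coherent risk measures are exactly the convex hulls of averages of entropy sets. For comparison, the support box of $n$ factors has diameter $n$ in this metric.

(c) For identically distributed factors, we find all superlinear convex penalties $\phi$ for which the sets $\{\sum_i\phi(z_i)\le\Gamma\}$ are law invariant, or respect first-order stochastic dominance, for all $n$ and $\Gamma$. The ellipsoid-box and budget families each violate dominance for some $n$ and $\Gamma$, whatever the factor distribution.

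Entropy sets are not new. With radius $\sqrt{2\ln(1/\epsilon)}$ they give the Bernstein approximation of Nemirovski and Shapiro [21] and the entropic VaR of Ahmadi-Javid [1]. For $n$ equal exposures to identically distributed factors and fixed $\epsilon$, these bounds exceed VaR by order $\sqrt n\,\Delta$, as does CVaR. The normal approximation has error $O(\Delta)$ for fixed $\epsilon$, but its constant can grow like $\ln(1/\epsilon)$, as in the quantile inequalities of Komlós et al. [14]. Uniformity in $\epsilon$ is what makes (b) and (c) possible.

The closest predecessor of (a) is the binomial inequality of Zubkov and Serov [23], which builds on Alfers and Dinges [2]. Harremoës [10] treats several other parametric families. The statistic in these inequalities is the signed root used in saddlepoint approximation [17]. For general bounded summands, Talagrand [22] and Fan et al. [9] refine exponential tail bounds, and Hitczenko and Montgomery-Smith [11] estimate tails up to multiplicative constants. We know of no earlier two-sided additive bound that covers all bounded summands and all probability levels.

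On (b), Bertsimas and Brown [7] and Molchanov and Turin [18] build law-invariant sets from CVaR sets, which require the whole joint distribution. Astashkin [4] characterizes the corresponding norms for random signs up to multiplicative constants. The proof of (c) adapts an argument of Mu et al. [19].

Section 2 introduces the risk measures and the entropy sets. Section 3 proves the result for VaR. Section 4 characterizes law-invariant sets and ends with an example on worst-case VaR.

## 2 Risk Measures and Entropy Sets

The factors $\tilde z_1,\dots,\tilde z_n$ are independent, bounded and nonconstant, with mean zero. Let $[-\underline z_i,\bar z_i]$ be the smallest closed interval carrying $\tilde z_i$, let $w_i$ be its length, and let $\bar\Omega$ be the product of these intervals. Let $\mathcal L$ be the class of payoffs $\tilde v=v_0+\boldsymbol v'\tilde{\boldsymbol z}$. For a nonempty compact convex set $\mathcal U$, define

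$$\eta_{\mathcal U}(\tilde v)=-\min_{\boldsymbol z\in\mathcal U}(v_0+\boldsymbol v'\boldsymbol z),\qquad \Delta(\tilde v)=\max_i w_i|v_i|.$$

Let $\mathcal B=\{\boldsymbol z:\sum_i|z_i|/w_i\le1\}$. Then $\eta_{\mathcal U+c\mathcal B}=\eta_{\mathcal U}+c\Delta$. Hence $|\eta_{\mathcal U}-\eta_{\mathcal V}|\le c\Delta$ on $\mathcal L$ exactly when $\mathcal U$ and $\mathcal V$ are within Hausdorff distance $c$ in the norm with unit ball $\mathcal B$.

### 2.1 Law-Invariant Risk Measures

Write $q_p(S)=\min\{x:\mathrm P(S\le x)\ge p\}$, and set

$$VaR_{1-\epsilon}(\tilde v)=q_{1-\epsilon}(-\tilde v),\qquad CVaR_{1-\epsilon}(\tilde v)=\frac1\epsilon\int_{1-\epsilon}^1q_p(-\tilde v)\,dp.$$

A risk measure is *coherent* if it is monotone, translation invariant, subadditive and positively homogeneous. We work on a standard atomless probability space. By Kusuoka [16] and Jouini et al. [13], every law-invariant coherent risk measure on bounded random variables has the form

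$$\rho(\tilde v)=\sup_{\nu\in M}\int CVaR_{1-\epsilon}(\tilde v)\,d\nu(\epsilon) \tag{1}$$

for some set $M$ of probability measures on $(0,1]$.

We use three properties of an uncertainty set $\mathcal U$.

- It is *law invariant* if $\eta_{\mathcal U}$ is the restriction to $\mathcal L$ of a measure of the form (1).
- It *respects dominance* if $\eta_{\mathcal U}(\tilde v_1)\le\eta_{\mathcal U}(\tilde v_2)$ whenever $\tilde v_1$ dominates $\tilde v_2$, meaning that $\mathrm P(\tilde v_1>x)\ge \mathrm P(\tilde v_2>x)$ for all $x$.
- It is *$\epsilon$-safe* if $\eta_{\mathcal U}\ge VaR_{1-\epsilon}$ on $\mathcal L$.

We also use two results from [20, Theorems 4 and 6]. If $\mathcal U\subseteq\bar\Omega$, then $\eta_{\mathcal U}$ is coherent on $\mathcal L$. If $\mathcal U$ is $\epsilon$-safe and has an interior point in common with $\bar\Omega$, then $\mathcal U\cap\bar\Omega$ is $\epsilon$-safe.

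### 2.2 Entropy Sets

Let $\Lambda_i(t)=\ln \mathrm Ee^{t\tilde z_i}$ and $I_i(z)=\sup_t\{tz-\Lambda_i(t)\}$. The *entropy set* of radius $\alpha\ge0$ is

$$\mathcal C_\alpha=\Big\{\boldsymbol z:\ \sum_{i=1}^n I_i(z_i)\le\frac{\alpha^2}{2}\Big\}.$$

It is a compact convex subset of $\bar\Omega$.

Fix $\tilde v\in\mathcal L$. Let $S=-\tilde v$ be the loss, let $\Lambda(t)=\ln\mathrm Ee^{tS}$, and let $I(y)=\sup_t\{ty-\Lambda(t)\}$. The function $I$ is convex and vanishes only at $\mathrm ES$. Define the *profile* of $\tilde v$ by

$$m(s)=\begin{cases}\max\{y:I(y)\le s^2/2\},& s\ge0,\\ \min\{y:I(y)\le s^2/2\},& s\le 0.\end{cases}$$

Finally, put $K_t(\tilde v)=\Lambda(t)/t$. This extends continuously to $t\in[-\infty,\infty]$, with values $\operatorname{ess\,inf}S$, $\mathrm ES$ and $\operatorname{ess\,sup}S$ at $-\infty$, $0$ and $\infty$. It is additive over independent payoffs.

The next lemma is standard (compare [1, 6]).

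**Lemma 1** *For $s\ge0$,*

$$\eta_{\mathcal C_s}(\tilde v)=m(s)=\inf_{t>0}\Big\{K_t(\tilde v)+\frac{s^2}{2t}\Big\},\qquad m(-s)=\sup_{t<0}\Big\{K_t(\tilde v)+\frac{s^2}{2t}\Big\}. \tag{2}$$

**Proof :** The function $y\mapsto\min\{\sum_iI_i(z_i):-v_0-\boldsymbol v'\boldsymbol z=y\}$ is closed and convex. Its conjugate is $-tv_0+\sum_i\Lambda_i(-tv_i)=\Lambda(t)$, so it equals $I$. This gives the first equality.

For $y\ge\mathrm ES$, the supremum defining $I(y)$ can be restricted to $t>0$. Thus $I(y)\le s^2/2$ exactly when $y\le K_t(\tilde v)+s^2/(2t)$ for all $t>0$. Since $K_t(\tilde v)\ge \mathrm ES$ for $t>0$, the second equality follows. The last follows by replacing $S$ with $-S$. ■

The infimum in (2) defines a law-invariant coherent risk measure on all bounded payoffs [1]. On $\mathcal L$ it equals

$$-v_0+\inf_{\lambda>0}\Big\{\frac{\lambda s^2}{2}+\sum_{i=1}^n\lambda\Lambda_i(-v_i/\lambda)\Big\}.$$

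The expression in braces is jointly convex in $(\lambda,\boldsymbol v)$ and involves only one-dimensional distributions.

Suppose now that $S$ is a sum of independent variables $X_i$, each confined to an interval of length 1. Define the tilted law by $d\mathrm P_t=e^{tS-\Lambda(t)}d\mathrm P$. The summands remain independent under $\mathrm P_t$, and $|X_i-\mathrm E_tX_i|\le1$. Therefore

$$|\Lambda'''(t)|=\Big|\sum_i\mathrm E_t(X_i-\mathrm E_tX_i)^3\Big|\le\sum_i\operatorname{Var}_t(X_i)=\Lambda''(t). \tag{3}$$

**Lemma 2** *Let $\sigma$ be the standard deviation of $\tilde v\in\mathcal L$. For every real $s$,*

$$|m(s)-m(0)-\sigma s|\le \Delta(\tilde v)\,s^2/4.$$

**Proof :** The claim is trivial for constant payoffs. By scaling, translation and reflection, assume that $\Delta=1$, $\mathrm ES=0$ and $s\ge0$. By (3), $\sigma^2e^{-t}\le\Lambda''(t)\le\sigma^2e^t$ for $t\ge0$. Integrating twice and using $e^{-t}\ge(2-t)/(2+t)$ gives

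$$K_t\ge\frac{\sigma^2t}{2+t}\quad(t>0),\qquad K_t\le\frac{\sigma^2t}{2-t}\quad(0<t<2).$$

With $u=t/(2\pm t)$,

$$\frac{\sigma^2t}{2\pm t}+\frac{s^2}{2t}=\sigma^2u+\frac{s^2}{4u}\mp\frac{s^2}4.$$

The infimum of $\sigma^2u+s^2/(4u)$ over $u>0$ is $\sigma s$, and $t/(2-t)$ takes every positive value. Now apply (2). ■

## 3 Value-at-Risk as a Robust Counterpart Risk Measure

In this section we prove a tail inequality and translate it into a statement about uncertainty sets. We write $\Phi$ for the standard normal distribution function.

### 3.1 A Two-Sided Probability Bound

**Theorem 1** *Let $S=X_1+\dots+X_n$ be nonconstant, where the $X_i$ are independent and each lies in an interval of length 1. Let $a=\operatorname{ess\,inf}S$ and $b=\operatorname{ess\,sup}S$. For $a<y<b$, put*

$$r(y)=\operatorname{sgn}(y-\mathrm ES)\sqrt{2I(y)}.$$

*Then*

$$\mathrm P(S>y+2)\ \le\ 1-\Phi(r(y))\ \le\ \mathrm P(S\ge y-2).$$

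As in the binomial case [2, 23], we vary a parameter of the distribution and compare derivatives. For general summands the derivative has no closed form, so we control it by resampling one summand.

**Proof :** The second inequality is the first applied to $-S$ at $-y$. To prove the first, put $x=y+2$. We may assume that $x<b$.

*Step 1: the tail as a function of the tilt.* Let $H(t)=\mathrm P_t(S>x)$. Since $a<x<b$, we have $H(-\infty)=0$ and $H(\infty)=1$. Differentiating,

$$H'(t)=\sum_i\operatorname{Cov}_t(X_i,\mathbf 1_{\{S>x\}}).$$

Let $X_i'$ be an independent copy of $X_i$, tilted in the same way under $\mathrm P_t$. Put $S^{(i)}=S-X_i+X_i'$ and $A_i=\{S^{(i)}\le x<S\}$. Exchanging $X_i$ and $X_i'$ shows that

$$\operatorname{Cov}_t(X_i,\mathbf 1_{\{S>x\}})=\tfrac12\mathrm E_t\big[(X_i-X_i')(\mathbf 1_{\{S>x\}}-\mathbf 1_{\{S^{(i)}>x\}})\big]=\mathrm E_t\big[(X_i-X_i')\mathbf 1_{A_i}\big].$$

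Let $\ell_i(t)=\ln\mathrm Ee^{tX_i}$. Returning to the original law,

$$e^{\Lambda(t)-t(y+1)}H'(t)=\sum_i\mathrm E\Big[(X_i-X_i')\mathbf 1_{A_i}\exp\big(t(S-y-1+X_i')-\ell_i(t)\big)\Big]. \tag{4}$$

On $A_i$ we have $X_i-X_i'>0$ and $S-y-1>1$. Moreover, $X_i'-\ell_i'(t)\ge-1$, because $\ell_i'(t)=\mathrm E_tX_i$ lies in the same unit interval as $X_i'$. On $A_i$, the exponent in (4) therefore increases with $t$. Hence (4) is nondecreasing in $t$.

*Step 2: a comparison function.* Choose $\tau$ with $\Lambda'(\tau)=y$, and let

$$D(t)=\Lambda(t)-ty+I(y),\qquad R(t)=\operatorname{sgn}(t-\tau)\sqrt{2D(t)},\qquad G(t)=\Phi(R(t)).$$

We have $D(\tau)=D'(\tau)=0$ and $D''>0$. Thus $D(t)$ is $(t-\tau)^2$ times a smooth positive function, and $R$ is smooth with $R'>0$. Since $a<y<b$, the function $D$ tends to infinity in both directions. Consequently $G(-\infty)=0$ and $G(\infty)=1$. Also $G(0)=1-\Phi(r(y))$, and

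$$e^{\Lambda(t)-t(y+1)}G'(t)=\frac{e^{-I(y)}}{\sqrt{2\pi}}\,e^{-t}R'(t). \tag{5}$$

For $t\ne\tau$ we have $R'=|D'|/\sqrt{2D}$, so

$$(\ln R')'=\frac{N}{2DD'},\qquad\text{where } N=2DD''-(D')^2.$$

Now $N(\tau)=0$ and $N'=2DD'''$. By (3), $|D'''|\le D''$. Between $\tau$ and $t$, the function $D$ is at most $D(t)$. Therefore

$$|N(t)|\le2D(t)\Big|\int_\tau^tD''(u)\,du\Big|=2D(t)|D'(t)|.$$

It follows that $(\ln R')'\le1$, so (5) is nonincreasing in $t$.

*Step 3: comparison.* By Steps 1 and 2, the ratio $H'/G'$ is nondecreasing. Thus $H'-G'$ changes sign at most once, from negative to positive. Since $H-G$ vanishes at both $-\infty$ and $\infty$, we have $H\le G$ everywhere. At $t=0$ this is the required inequality. ■

### 3.2 The Uncertainty Set of VaR

**Theorem 2** *For independent bounded factors, every $\tilde v\in\mathcal L$ and every real $s$,*

$$|q_{\Phi(s)}(-\tilde v)-m(s)|\le2\Delta(\tilde v). \tag{6}$$

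*In particular, if $0<\epsilon\le1/2$ and $\alpha=\Phi^{-1}(1-\epsilon)$, then*

$$|VaR_{1-\epsilon}(\tilde v)-\eta_{\mathcal C_\alpha}(\tilde v)|\le2\Delta(\tilde v). \tag{7}$$

**Proof :** The claim is trivial for constant payoffs, so scale to $\Delta=1$ and apply Theorem 1 to $S=-\tilde v$. We have $a\le m(s)\le b$. For $y\in(a,b)$, convexity of $I$ shows that $r(y)>s$ if $y>m(s)$, and that $r(y)<s$ if $y<m(s)$.

If $m(s)=b$, the upper bound on the quantile is immediate. Otherwise, each $y\in(m(s),b)$ satisfies $\mathrm P(S>y+2)\le1-\Phi(s)$, so $q_{\Phi(s)}(S)\le y+2$. Let $y$ decrease to $m(s)$.

If $m(s)=a$, the lower bound is immediate. Otherwise, each $y\in(a,m(s))$ satisfies $\mathrm P(S<y-2)<\Phi(s)$, so $q_{\Phi(s)}(S)\ge y-2$. Let $y$ increase to $m(s)$.

This proves (6), and Lemma 1 gives (7). ■

The constant in (7) cannot be less than 1. Consider a loss equal to 1 with probability $\epsilon$ and to 0 otherwise. Its VaR is 0. By convexity, $I(y)\le y\ln(1/\epsilon)$ on $[\epsilon,1]$. Since $\alpha^2/2\sim\ln(1/\epsilon)$, we have $\eta_{\mathcal C_\alpha}\to1$ as $\epsilon\to0$.

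Nor can another choice of set remove the error. The sum of two independent losses of this kind has VaR equal to 1. Any subadditive measure within $c\Delta$ of VaR therefore satisfies $1-c\le2c$, so $c\ge1/3$.

Combining (7) with the construction of [20] gives a nearly smallest safe set.

**Theorem 3** *For independent bounded factors, let $0<\epsilon\le1/2$, $\alpha=\Phi^{-1}(1-\epsilon)$ and*

$$\mathcal S_\epsilon=(\mathcal C_\alpha+2\mathcal B)\cap\bar\Omega.$$

*Then $\eta_{\mathcal S_\epsilon}$ is coherent on $\mathcal L$, and*

$$VaR_{1-\epsilon}\le\eta_{\mathcal S_\epsilon}\le VaR_{1-\epsilon}+4\Delta\quad\text{on }\mathcal L.$$

*Moreover, $\mathcal S_\epsilon\subseteq\mathcal U+4\mathcal B$ for every $\epsilon$-safe compact convex set $\mathcal U$.*

**Proof :** By (7), the set $\mathcal C_\alpha+2\mathcal B$ satisfies both inequalities. The origin is interior to this set and to $\bar\Omega$. By the results quoted in Section 2.1, their intersection is safe and its risk measure is coherent. Passing to a subset preserves the upper bound.

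If $\mathcal U$ is safe, then $\eta_{\mathcal S_\epsilon}\le\eta_{\mathcal U}+4\Delta=\eta_{\mathcal U+4\mathcal B}$. This inequality between support functions gives the inclusion. ■

## 4 Coherent Risk Measures and Entropy Sets

Inequality (6) controls all quantiles with one constant. In this section we use it to characterize law-invariant uncertainty sets, and then apply it to worst-case VaR.

### 4.1 Sets of Arbitrary Shape

For a probability measure $\pi$ on $[0,\infty)$, the Minkowski average $\int\mathcal C_s\,d\pi(s)$ is the compact convex set with risk measure $\int\eta_{\mathcal C_s}d\pi(s)$. For a nonempty family $\Pi$ of such measures, let $\mathcal C_\Pi$ be the closed convex hull of these averages. Then

$$\eta_{\mathcal C_\Pi}=\sup_{\pi\in\Pi}\int\eta_{\mathcal C_s}\,d\pi(s).$$

**Theorem 4** *Every set $\mathcal C_\Pi$ is law invariant. Conversely, for every law-invariant coherent risk measure $\rho$ there is a family $\Pi$, depending only on $\rho$, such that in every model with independent bounded factors,*

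$$|\rho(\tilde v)-\eta_{\mathcal C_\Pi}(\tilde v)|\le\tfrac94\Delta(\tilde v)\qquad\forall\tilde v\in\mathcal L.$$

**Proof :** Averages and suprema preserve coherence and law invariance. Together with (2), this gives the first statement.

For the converse, fix $\epsilon\in(0,1]$ and put $\alpha=\Phi^{-1}(1-\epsilon)$, with $\alpha=-\infty$ when $\epsilon=1$. Let $g$ be standard normal. Averaging (6) gives

$$\big|CVaR_{1-\epsilon}(\tilde v)-\mathrm E[m(g)\mid g>\alpha]\big|\le2\Delta.$$

Let $\pi_\epsilon$ be the conditional law of $g\,\mathbf 1_{\{g>|\alpha|\}}$ given $g>\alpha$. If $\epsilon\le1/2$, the conditional expectation above equals $\int m\,d\pi_\epsilon$. If $\epsilon>1/2$, the two differ by

$$\frac1\epsilon\,\mathrm E\big[(m(g)-m(0))\mathbf 1_{\{|g|\le|\alpha|\}}\big].$$

The event here is symmetric, so $\sigma g$ may be subtracted from the integrand. By Lemma 2, the absolute value of the difference is at most

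$$\frac{\Delta}{4\epsilon}\,\mathrm E\big[g^2\mathbf 1_{\{|g|\le|\alpha|\}}\big]\le\frac{\Delta}{4\epsilon}\,\mathrm P(|g|\le|\alpha|)=\frac{\Delta(2\epsilon-1)}{4\epsilon}\le\frac\Delta4.$$

Thus $CVaR_{1-\epsilon}$ is within $9\Delta/4$ of $\int\eta_{\mathcal C_s}d\pi_\epsilon(s)$ for every $\epsilon$. With $M$ as in (1), take $\Pi=\{\int\pi_\epsilon\,d\nu(\epsilon):\nu\in M\}$. ■

There is a similar statement for stochastic dominance. If $\tilde v_1$ dominates $\tilde v_2$, then $K_t(\tilde v_1)\le K_t(\tilde v_2)$ for all $t$. Aubrun and Nechita [5] proved a converse for sums of sufficiently many identically distributed copies, under strict inequalities. The next result needs neither identical distributions nor a limit.

**Corollary 1** *Let $\tilde v_1,\tilde v_2\in\mathcal L$. If $K_t(\tilde v_1)\le K_t(\tilde v_2)$ for all real $t$, then $\tilde v_1+2\Delta(\tilde v_1)+2\Delta(\tilde v_2)$ dominates $\tilde v_2$.*

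**Proof :** By (2), the profile of $\tilde v_1$ is at most that of $\tilde v_2$. By (6),

$$q_p(-\tilde v_1)\le q_p(-\tilde v_2)+2\Delta(\tilde v_1)+2\Delta(\tilde v_2)\qquad\forall p\in(0,1).\quad ■$$

### 4.2 Separable Sets

For separable families the error term can be removed. Suppose that the factors are identically distributed. Let $\phi:\mathbb R\to[0,\infty]$ be closed and convex, with $\phi(0)=0$. Assume that $\phi$ is superlinear, meaning that its conjugate $\phi^*$ is finite everywhere. This holds whenever $\phi$ is infinite outside a bounded interval. Define

$$\mathcal U_{n,\Gamma}=\Big\{\boldsymbol z\in\mathbb R^n:\sum_{i=1}^n\phi(z_i)\le\Gamma\Big\},\qquad k_x(t)=K_t(-x\tilde z_1).$$

For finite nonzero $t$, we have $k_x(t)=\Lambda_1(tx)/t$.

**Theorem 5** *Let the factors be independent, identically distributed and bounded, and let $\phi$ be as above.*

*(i) The sets $\mathcal U_{n,\Gamma}$ respect dominance for all $n$ and all $\Gamma>0$ if and only if*

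$$\phi^*(x)=\int k_x(t)\,d\mu(t)\qquad\forall x\in\mathbb R \tag{8}$$

*for some probability measure $\mu$ on $[-\infty,\infty]$.*

*(ii) They are law invariant for all $n$ and all $\Gamma>0$ if and only if (8) holds for some probability measure $\mu$ on $[0,\infty]$.*

**Proof :** Put $\Psi(\tilde v)=-v_0+\sum_i\phi^*(-v_i)$. The definition of the conjugate and Lagrangian duality give, respectively,

$$\Psi(\tilde v)=\sup_{\Gamma>0}\{\eta_{\mathcal U_{n,\Gamma}}(\tilde v)-\Gamma\},\qquad \eta_{\mathcal U_{n,\Gamma}}(\tilde v)=\inf_{\lambda>0}\{\lambda\Gamma+\lambda\Psi(\tilde v/\lambda)\}. \tag{9}$$

*Sufficiency.* Under (8), independence gives $\Psi=\int K_t\,d\mu(t)$. Each $K_t$ respects dominance, so the infimum in (9) does too. If $\mu$ is carried by $[0,\infty]$, then $\int K_t\,d\mu(t)$ is convex, monotone, translation invariant and law invariant on all bounded payoffs. The infimum in (9) inherits these properties and is positively homogeneous. It is finite because it is at least $-\mathrm E\tilde v$.

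*Necessity.* Let $T=[-\infty,\infty]$ in case (i) and $T=[0,\infty]$ in case (ii). We first show that

$$K_t(\tilde v_1)\le K_t(\tilde v_2)\ \ \forall t\in T\quad\Longrightarrow\quad\Psi(\tilde v_1)\le\Psi(\tilde v_2). \tag{10}$$

Suppose that both payoffs use at most $n$ factors. Let $\tilde v_j^N$ be the sum of $N$ copies of $\tilde v_j$ on disjoint groups of factors. Replication multiplies $K_t$ and $\Psi$ by $N$ and leaves $\Delta$ unchanged. Apply Corollary 1 in case (i), and Theorem 4 with (2) in case (ii). For every $\Gamma$, this gives

$$\eta_{\mathcal U_{nN,\Gamma}}(\tilde v_1^N)\le\eta_{\mathcal U_{nN,\Gamma}}(\tilde v_2^N)+C,\qquad C=\tfrac94\big(\Delta(\tilde v_1)+\Delta(\tilde v_2)\big).$$

By (9), $N\Psi(\tilde v_1)\le N\Psi(\tilde v_2)+C$. Letting $N\to\infty$ proves (10).

We finish with the extension argument of Mu et al. [19]. We claim that, for finite sums,

$$c+\sum_j\beta_jk_{x_j}\ge0\text{ on }T\quad\Longrightarrow\quad c+\sum_j\beta_j\phi^*(x_j)\ge0.$$

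For integer $\beta_j$, move the negative terms to the other side and apply (10), using $|\beta_j|$ factors with coefficient $-x_j$. Rational coefficients follow by scaling. Real coefficients follow by approximation after a small increase of $c$, since the $k_x$ are bounded.

Hence $1\mapsto1$ and $k_x\mapsto\phi^*(x)$ define a positive linear functional on a subspace of $C(T)$ containing the constants. By the Hahn–Banach theorem it extends to a positive functional on $C(T)$. The Riesz representation theorem supplies $\mu$. ■

Taking $\mu$ to be the point mass at 1 recovers the entropy sets. Intersection with the support behaves differently.

**Corollary 2** *Let the factors be independent and identically distributed, with smallest supporting interval $[-\underline z,\bar z]$. Let $\phi_0:\mathbb R\to[0,\infty)$ be convex, with $\phi_0(0)=0<\phi_0(\bar z)$. Then, for some $n$ and $\Gamma>0$, the set*

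$$\Big\{\boldsymbol z:\sum_i\phi_0(z_i)\le\Gamma\Big\}\cap\bar\Omega$$

*does not respect dominance.*

**Proof :** Let $\phi$ equal $\phi_0$ on $[-\underline z,\bar z]$ and $\infty$ elsewhere. Since $\phi_0$ has a finite left derivative at $\bar z$, we have $\phi^*(x)=\bar zx-\phi_0(\bar z)$ for all large $x$.

Suppose that (8) holds. Divide it by $x$ and let $x\to\infty$. Bounded convergence gives

$$\bar z=\bar z\,\mu((0,\infty])-\underline z\,\mu([-\infty,0)),$$

so $\mu$ is carried by $(0,\infty]$. For these $t$, the function $x\mapsto k_x(t)$ is convex, and it is strictly convex when $t$ is finite. Since $\phi^*$ is affine on a half-line, $\mu$ must be the point mass at $\infty$. Then $\phi^*(x)=\bar zx$ for $x>0$, which contradicts $\phi_0(\bar z)>0$. ■

The choice $\phi_0(z)=z^2$ gives the ellipsoid-box sets of [20]. The choice $\phi_0(z)=|z|$ gives budget sets as in [8]. Their risk measures are coherent on $\mathcal L$, yet some members of each family strictly prefer a stochastically dominated payoff. By (1), those members are not law invariant.

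### 4.3 An Example: Worst-Case VaR under Independence

Suppose now that the marginal distributions are unknown. Let $\mathcal Q$ be the set of laws with independent factors, zero means, variances $\sigma_i^2$, and values in given intervals $[-\underline z_i,\bar z_i]$. Assume that $0<\sigma_i^2\le\underline z_i\bar z_i$, and compute $\Delta$ from the given intervals.

Let $\operatorname{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. On $[-\underline z_i,\bar z_i]$, define

$$J_i(z)=\operatorname{kl}\Big(\frac{\sigma_i^2+c|z|}{\sigma_i^2+c^2},\ \frac{\sigma_i^2}{\sigma_i^2+c^2}\Big),\qquad c=\begin{cases}\bar z_i,&z\ge0,\\ \underline z_i,&z<0,\end{cases}$$

and set $J_i=\infty$ elsewhere. The set $\mathcal W_\alpha=\{\boldsymbol z:\sum_iJ_i(z_i)\le\alpha^2/2\}$ is compact and convex.

**Theorem 6** *Let $0<\epsilon\le1/2$ and $\alpha=\Phi^{-1}(1-\epsilon)$. For every affine payoff,*

$$\Big|\sup_{Q\in\mathcal Q}VaR_{1-\epsilon}(\tilde v)-\eta_{\mathcal W_\alpha}(\tilde v)\Big|\le2\Delta(\tilde v).$$

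**Proof :** Among variables $X\le c$ with mean zero and variance $\sigma^2$, the mean-zero law on $\{-\sigma^2/c,\,c\}$ maximizes $\mathrm Ee^{tX}$ for every $t\ge0$ (Hoeffding [12, Lemma 2]). Apply this to $\tilde z_i$ with $c=\bar z_i$ and to $-\tilde z_i$ with $c=\underline z_i$. Both extremal laws are admissible because $\sigma_i^2\le\underline z_i\bar z_i$.

On the corresponding half-lines, the functions $I_i$ of these two laws equal $J_i$. Hence $I_i\ge J_i$ for every $Q\in\mathcal Q$, and the entropy set $\mathcal C_\alpha(Q)$ lies in $\mathcal W_\alpha$.

Conversely, given $\boldsymbol z\in\mathcal W_\alpha$, choose for factor $i$ the extremal law matching the sign of $z_i$. Their product $Q$ satisfies $\boldsymbol z\in\mathcal C_\alpha(Q)$. Thus $\mathcal W_\alpha=\bigcup_Q\mathcal C_\alpha(Q)$, and the result follows by taking suprema in (7). ■

To illustrate, take $n$ factors with unit variance and values in $[-3,3]$, and let $\tilde v=\sum_i\tilde z_i$ and $\epsilon=1\%$. Then $\Delta=6$ and $\eta_{\mathcal W_\alpha}(\tilde v)=nz$, where $z>0$ solves $n\operatorname{kl}(0.1+0.3z,\,0.1)=\alpha^2/2$. The Bernstein bound solves the same equation with right-hand side $\ln100$. The ellipsoid-box bound of [20], which does not exploit independence, is $\min\{\sqrt{99n},3n\}$.

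Table 1: Worst-case VaR for $\epsilon=1\%$, rounded to one decimal.

| $n$ | Ellipsoid-box bound | Bernstein bound | Interval from Theorem 6 |
|---|---|---|---|
| 100 | 99.5 | 34.0 | $25.5\pm12$ |
| 1,000 | 314.6 | 99.9 | $75.9\pm12$ |
| 10,000 | 995.0 | 307.5 | $235.0\pm12$ |

At $n=100$ the Bernstein bound is still the better upper bound. Its excess over the true value grows like $\sqrt n$, while the interval keeps the same width for every $n$ and every $\epsilon\le 1/2$.

## 5 Concluding Remarks

For payoffs affine in independent bounded factors, entropy sets determine VaR and every law-invariant coherent risk measure to within a fixed multiple of the largest exposure. This yields a nearly smallest safe uncertainty set and, for identically distributed factors, an exact classification of separable families.

The estimates are informative when no single factor carries most of the risk, and their proofs rely on independence. The best constant in Theorem 2 lies between 1 and 2. We have not determined it.
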